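\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\PP}{\mathcal P}
\newcommand{\g}{\mathbf g}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Degree Bounds for Putinar Certificates\\
over All Descriptions of a Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At positivity margin $\delta$, a Putinar certificate can need degree
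$\delta^{-1/2}$ times one or two factors $\log(1/\delta)$. The known
examples use degenerate constraints, and one redundant inequality repairs
each of them. We ask whether a good description of the feasible set always
removes the logarithms. It does not. We construct real-analytic, strictly
convex bodies in $\R^3$, arbitrarily close to the unit ball, on which
\emph{every} finite description needs degree
$\Omega(\delta^{-1/2}\log(1/\delta))$ for linear objectives. A nonconvex
planar set has the same property for quadratic objectives. This order is
the exact worst case over best descriptions in every dimension $n\ge2$.
For convex bodies we also determine when a given Archimedean description
has a logarithm. A geometric condition on the generators gives degree
$O(\delta^{-1/2})$, and its failure forces degree
$\Omega(\delta^{-1/2}\log(1/\delta))$. Compact spectrahedra, and more
generally rigidly convex bodies, have scalar descriptions satisfying
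the condition.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The best-description problem}
Let $K\subset\R^n$ be compact with nonempty interior. A \emph{description}
of $K$ is a finite list $\g=(g_1,\dots,g_m)$ of nonzero polynomials with
$K=\{g_1\ge0,\dots,g_m\ge0\}$. Writing $\Sigma$ for the sums of squares
(SOS), we associate with it the quadratic module and the preordering
\[
 \M=\Sigma+\sum_{i=1}^m g_i\Sigma,\qquad
 \PP=\sum_{\alpha\in\{0,1\}^m}g^\alpha\Sigma .
\]
In the truncations $\M_d\subseteq\PP_d$, each summand has degree at most
$d$. For $\mathcal C\in\{\M,\PP\}$, let $d_{\mathcal C}(f)$ be the least
$d$ with $f\in\mathcal C_d$, and put
\[
 \Delta_{\mathcal C}(D,\delta)
 =\sup\{d_{\mathcal C}(f):\ \deg f\le D,\ \delta\le f\le1\text{ on }K\}.
\]
Zhao and Gan~\cite[Corollary~6.1 and Theorem~1.1]{ZG} proved that, for
fixed $\g$ and $D$,
\begin{equation}\label{eq:known}
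 \Delta_\PP(D,\delta)=O\bigl(\delta^{-1/2}\log(2/\delta)\bigr),\qquad
 \Delta_\M(D,\delta)=O\bigl(\delta^{-1/2}\log^2(2/\delta)\bigr).
\end{equation}
The second bound assumes that $\M$ is Archimedean. The preordering always
is, by Schm\"udgen's theorem~\cite{Sch}. The norm used in~\cite{ZG} is
taken over a box; at fixed degree it is equivalent to ours.

Both orders in \eqref{eq:known} are attained, but by poor descriptions.
The single-logarithm example of~\cite[Proposition~9.4]{ZG} is the unit
disk, written as $u(x^4+u^4)\ge0$ with $u=1-x^2-y^2$. Its objective
$u+\delta$ has a certificate of degree two once $u\ge0$ is adjoined.
The second logarithm can be removed on every set, by adjoining the products
$g^\alpha$. This suggests a question:
\begin{quote}
\emph{Can finitely many redundant inequalities always remove the first
logarithm as well?}
\end{quote}
The answer is no, even for a slightly perturbed ball.

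\begin{theorem}[A logarithm that no description removes]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Let $n\ge3$ and let $\lambda>0$ be sufficiently small. Then
\[
 K_\lambda=\bigl\{x\in\R^n:(1-|x|^2)^3\ge\lambda^3(2+x_2)x_1^3\bigr\}
\]
is a convex body with real-analytic boundary of positive curvature.
For $y=(0,\cos\theta,\sin\theta,0,\dots,0)$, the function
\[
 f_y(x)=2-2\ip yx-\lambda(2+y_2)^{1/3}x_1
\]
has minimum zero on $K_\lambda$. For every description of $K_\lambda$ and
all but finitely many of these points $y$,
\[
 d_\M(f_y+\delta)\ \ge\ d_\PP(f_y+\delta)
 =\Theta\bigl(\delta^{-1/2}\log(1/\delta)\bigr)
 \qquad(\delta\downarrow0).
\]
\item[(b)] For every description of
\[
 K_\star=\{(x,y)\in\R^2:\ x^2+y^2\le1,\ (y^2-x^2)(y^2+x^3)\ge0\},
\]
we have $\Delta_\M(2,\delta)\ge\Delta_\PP(2,\delta)
=\Theta(\delta^{-1/2}\log(1/\delta))$.
\end{enumerate}
\end{theorem}

The number and degrees of the generators are unrestricted, and the implied
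constants may depend on them. Thus $\delta^{-1/2}\log(1/\delta)$ is the
exact worst-case order in each dimension $n\ge2$, even when every set is
given its best description. For $n=1$, the natural generators and their
products give a degree bound independent of $\delta$~\cite{KMS}.

\subsection{A criterion for convex bodies}
Our second result identifies the source of the logarithm. Let $K$ be a
convex body, that is, compact and convex with nonempty interior. For a unit
vector $u$, put
\[
 \ell_u(x)=\max_{y\in K}\ip uy-\ip ux .
\]
For $p\notin K$ and $t=\dist(p,K)$, define
\begin{equation}\label{eq:E}
\begin{gathered}
 E(p)=\{v\in\R^n:\ \ip uv^2\le t(\ell_u(p)+2t)\text{ for all }|u|=1\},\\
 \rho(p)=\max_{1\le i\le m}\ \frac{-g_i(p)}{\max_{v\in E(p)}|g_i(p+v)|}.
\end{gathered}
\end{equation}
Near a smooth boundary point, $E(p)$ has width of order $t$ in the normal
direction and $\sqrt t$ in the tangential directions. The ratio
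$\rho(p)\in(0,1]$ compares the violation of a constraint at $p$ with the
size of that constraint on this neighborhood. We call $\g$ \emph{robust} if
\[
 \inf\{\rho(p):\ 0<\dist(p,K)\le1\}>0 .
\]

\begin{theorem}[Dichotomy for convex bodies]\label{thm:criterion}
Let $\g$ describe a convex body, let $\M$ be Archimedean, and fix $D\ge1$.
\begin{enumerate}
\item[(a)] If $\g$ is robust, then
$\Delta_\PP(D,\delta)\le\Delta_\M(D,\delta)=O(\delta^{-1/2})$.
\item[(b)] Otherwise,
$\Delta_\M(D,\delta)\ge\Delta_\PP(D,\delta)
=\Theta(\delta^{-1/2}\log(1/\delta))$.
\end{enumerate}
\end{theorem}

No order strictly between $\delta^{-1/2}$ and
$\delta^{-1/2}\log(1/\delta)$ occurs on a convex body. Robustness allows
vanishing gradients and arbitrary \L ojasiewicz exponents. For example,
$(1-x^2)^{k}\ge0$ is robust for every odd $k$. Stengle's lower bound for
$k=3$~\cite{Ste} shows that the exponent in (a) is sharp.

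\subsection{Proof architecture}
Sections~\ref{sec:localization} and~\ref{sec:upper} prove the upper bound.
Squares of degree $O(t^{-1/2})$ can concentrate a separating functional on
a small part of one set $p+E(p)$. A robust generator then has negative
value under that functional, which is impossible.

Section~\ref{sec:lower} proves the converse inequality
$d\gtrsim t^{-1/2}(\log(1/\rho(p))-O(1))$.
Section~\ref{sec:examples} shows that every description of $K_\lambda$ has
points with $\rho(p)=O(\sqrt t)$. The reason is algebraic: along the equator
the normal vector involves a cube root, whereas the derivatives of a
generator are polynomial. For $K_\star$, a parity argument plays this role.
Section~\ref{sec:consequences} gives applications.

\paragraph{Position relative to previous work.}
The logarithmic lower bounds in~\cite{ZG,BGH} concern particular
generators. Theorem~\ref{thm:main} holds for all choices of generators.
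Upper bounds without a logarithm are available in one variable~\cite{HS}
and have been announced for descriptions with \L ojasiewicz exponent
one~\cite{BGH}. On convex bodies, Theorem~\ref{thm:criterion} gives a
necessary and sufficient condition. Section~\ref{sec:related} records the
origins of the tools and examples.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Conventions.}
The letters $c,C$ denote positive constants that may change from line to
line. For a convex body and $p\notin K$, we have
$\min_u\ell_u(p)=-\dist(p,K)$. If $t=\dist(p,K)\le1$, then $E(p)$ is a
symmetric convex body containing the ball of radius $t$ and contained in the
ball of radius $C\sqrt t$. The function $\rho$ is bounded below on compact
subsets of $\R^n\setminus K$. Robustness is therefore a condition as
$t\to0$, and it is invariant under dilations.

\paragraph{Univariate positivity.}
If $R\ge0$ on $[0,1]$, the Markov--Luk\'acs theorem and the identity
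$s(1-s)=s(1-s)^2+(1-s)s^2$ give
\begin{equation}\label{eq:lukacs}
 R=\sigma_0+s\sigma_1+(1-s)\sigma_2,\qquad
 \sigma_i\in\Sigma,\quad\deg\sigma_i\le\deg R .
\end{equation}
If $R\ge0$ on $[0,\infty)$, the same holds with $\sigma_2=0$. In that case
$R(U)$ is SOS whenever $U$ is.

\paragraph{States.}
A \emph{state of degree $d$} is a linear functional $L$ on $\R[x]_{\le d}$
with $L(1)=1$ and $L\ge0$ on $\M_d$. Since $K$ has interior, $\M_d$ is
closed~\cite{PS}. Hence, if $f\notin\M_d$ and $d\ge2\deg f$, some state has
$L(f)<0$. Indeed, a separating functional with $L(1)=0$ would vanish on $f$
by Cauchy--Schwarz. If $L(W^2)>0$, the \emph{reweighting}
$L(W^2\,\cdot\,)/L(W^2)$ is a state of degree $d-2\deg W$.

\paragraph{Mahler measure.}
For $g\in\C[z]$ of degree at most $G$, let $\mathrm M(g)$ be the geometric
mean of $|g|$ on the unit circle. It is multiplicative, and
\begin{equation}\label{eq:mahler}
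 |g(0)|\le\mathrm M(g)\le\max_{|z|\le1}|g(z)|\le2^G\,\mathrm M(g).
\end{equation}

\section{Localization by polynomial squares}\label{sec:localization}

Fix a compact convex set $Z\subset\R^n$ of diameter at most one and a power
of two $b\ge2$. Constants in this section depend only on $n$ and $b$.
Our aim is an approximate partition of unity by squares, adapted to the
boundary of $Z$.

\paragraph{Proof strategy.}
Given a center $y$, we select $n$ supporting functions that determine the
local geometry at $y$. We localize each with univariate squares and move
the center toward the resulting position. Repeating this at decreasing
scales gives degrees that form a geometric series, so no logarithm is lost.

\paragraph{Certified inequalities.}
Put $a_u(x)=\max_{y\in Z}\ip uy-\ip ux$, so that $0\le a_u\le1$ on $Z$.
We write $F\preceq G$, \emph{with budget $k$}, if $G-F$ is a sum of terms
$\sigma a$, where $\sigma\in\Sigma$, $\deg\sigma\le k$, and $a$ is affine
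and nonnegative on $Z$. We use four rules.
\begin{enumerate}
\item[(R1)] A relation may be multiplied by $\sigma\in\Sigma$. The budget
increases by $\deg\sigma$.
\item[(R2)] If $R\ge0$ on $[0,1]$, then $R(a_u)\succeq0$ with budget
$\deg R$, by \eqref{eq:lukacs}.
\item[(R3)] If $F,G\in\Sigma$ and $F\preceq G$, then $F^b\preceq G^b$,
because $G^b-F^b=(G-F)\sum_iG^iF^{b-1-i}$.
\item[(R4)] If $F_1,\dots,F_r\in\Sigma$, then
$(\sum_iF_i)^b\preceq r^{b-1}\sum_iF_i^b$. For $b=2$ the difference is SOS,
and the general case follows by iteration with (R3).
\end{enumerate}

\begin{lemma}[Univariate squares]\label{lem:univariate}
For an integer $M\ge1$ and $0<\eta<1$, there are real polynomials
$v_0,\dots,v_M$ of degree at most $CM/\eta$ and points $s_j\in[0,1]$ such
that, for $0\le s\le1$,
\[
 1-\eta\le\sum_jv_j(s)^2\le1,\qquad
 \sum_jv_j(s)^2(s-s_j)^{2b}\le CM^{-2b}(s+M^{-2})^b .
\]
\end{lemma}

\begin{proof}
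Put $\theta_j=j\pi/M$ and $s_j=\sin^2(\theta_j/2)$. Define
$\chi:[0,\pi]\to\R^{M+1}$ as follows. On $[\theta_j,\theta_{j+1}]$, let
\[
 \chi_j=\cos\tfrac M2(\theta-\theta_j),\qquad
 \chi_{j+1}=\sin\tfrac M2(\theta-\theta_j),
\]
and let the other components vanish. Extend $\chi$ evenly and
$2\pi$-periodically. It has Euclidean norm one and Lipschitz constant $M/2$.

Let $J$ be the multiple of $(\sin(N\phi/2)/\sin(\phi/2))^{4b+2}$ with
integral one over $[-\pi,\pi]$. This Jackson kernel is an even
trigonometric polynomial of degree at most $(2b+1)N$. It satisfies
$\int|\phi|^kJ\le CN^{-k}$ for $0\le k\le4b$~\cite[Chapter~7]{DL}.
The components of $J*\chi$ are even, so they are polynomials $v_j$ in
$s=\sin^2(\theta/2)$. We have $|J*\chi|\le1$ and $|J*\chi-\chi|\le CM/N$.
A suitable $N\ge M$ of order $M/\eta$ gives the first assertion.

If $\chi_j(\theta-\phi)\ne0$, then
$|\sqrt s-\sqrt{s_j}|\le e:=|\phi|/2+2/M$, and hence
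$|s-s_j|\le e(2\sqrt s+e)$. Jensen's inequality gives
$v_j^2\le J*\chi_j^2$. Therefore
\[
 \sum_jv_j^2(s-s_j)^{2b}
 \le\int J(\phi)\,e^{2b}(2\sqrt s+e)^{2b}\,d\phi
 \le C(M^{-2b}s^b+M^{-4b}).\qedhere
\]
\end{proof}

\paragraph{Local quadratic forms.}
For $y\in Z$ and $0<\tau\le1$, put $\gamma_u=u/\sqrt{a_u(y)+\tau}$.
Choose unit vectors $u_1,\dots,u_n$ maximizing
$|\det(\gamma_{u_1},\dots,\gamma_{u_n})|$, and define
\[
 N_{y,\tau}(v)=\sum_{i=1}^n\ip{\gamma_{u_i}}v^2,\qquad
 \Psi_{y,\tau}(x)=\bigl(N_{y,\tau}(x-y)/\tau\bigr)^b .
\]
By Cramer's rule, every $\gamma_u$ is a combination of the $\gamma_{u_i}$
with coefficients in $[-1,1]$. Thus
\begin{equation}\label{eq:spanner}
 \ip uv^2\le n\,(a_u(y)+\tau)\,N_{y,\tau}(v)\qquad(|u|=1).
\end{equation}
In particular,
\begin{equation}\label{eq:compare}
 a_u(y')+\tau'\ge\vartheta(a_u(y)+\tau)\ \text{ for all }u
 \quad\Longrightarrow\quad
 N_{y',\tau'}\le n^2\vartheta^{-1}N_{y,\tau}.
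\end{equation}

\begin{lemma}[One localization step]\label{lem:step}
For $y\in Z$, $0<\tau\le1$, and $0<\eta<1$, there are finitely many
polynomials $V_I$ and points $y_I\in Z$ with
\[
 1-\eta\preceq\sum_IV_I^2\preceq1,\qquad
 \sum_IV_I^2\,\Psi_{y_I,\tau/4}\preceq\tfrac12\Psi_{y,\tau}+\tfrac12 .
\]
All degrees and budgets are at most $C\tau^{-1/2}/\eta$.
\end{lemma}

\begin{proof}
Write $N=N_{y,\tau}$, $\Psi=\Psi_{y,\tau}$, and $a_i=a_{u_i}$. Let
$\kappa\in(0,1)$ be a constant, fixed below. Apply
Lemma~\ref{lem:univariate} with $M=\lceil(\kappa\tau)^{-1/2}\rceil$ and
accuracy $\eta/n$. For $I=(j_1,\dots,j_n)$, put
$V_I=\prod_iv_{j_i}(a_i)$, and let $\widehat x_I$ be the solution of
$a_i(\widehat x_I)=s_{j_i}$, $1\le i\le n$.

The polynomials $S_i=\sum_jv_j(a_i)^2$ are SOS and satisfy
$1-\eta/n\preceq S_i\preceq1$. Replacing one factor at a time in
$\sum_IV_I^2=\prod_iS_i$ gives the first assertion.

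\emph{The localization error.}
We have
\[
 N(x-\widehat x_I)=\sum_i\frac{(a_i(x)-s_{j_i})^2}{a_i(y)+\tau}.
\]
Apply (R4) to its $b$th power. In the $i$th term, sum over the indices other
than $j_i$ using $S_l\preceq1$, and then use Lemma~\ref{lem:univariate}
and (R2). With $r_i=(a_i(x)-a_i(y))/(a_i(y)+\tau)$, this gives
\[
 \sum_IV_I^2\bigl(N(x-\widehat x_I)/\tau\bigr)^b
 \preceq C\kappa^b\sum_i(1+r_i)^b .
\]
The polynomial $2^b(1+r^{2b})-(1+r)^b$ is nonnegative on $\R$, hence SOS.
Also $r_i^2\preceq N(x-y)/\tau$. By (R3),
\begin{equation}\label{eq:noise}
 \sum_IV_I^2\bigl(N(x-\widehat x_I)/\tau\bigr)^b
 \preceq C_1\kappa^b(1+\Psi),
\end{equation}
where $C_1$ is independent of $\kappa$.

\emph{The new centers.}
Let $w_I$ be the point of $Z$ nearest to $\widehat x_I$ in the Euclidean
norm $\sqrt N$. The function $N(x-\widehat x_I)-N(x-w_I)$ is affine and
nonnegative on $Z$. Hence $N(x-w_I)\preceq N(x-\widehat x_I)$. Put
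\[
 \vartheta=\frac1{64n^2},\qquad y_I=\vartheta y+(1-\vartheta)w_I .
\]
Then \eqref{eq:compare} applies to $(y_I,\tau/4)$. Since nonnegative
quadratics are SOS, we obtain
\[
 N_{y_I,\tau/4}(x-y_I)
 \preceq2n^2\vartheta\,N(x-y)+2n^2\vartheta^{-1}N(x-\widehat x_I).
\]
Rules (R3) and (R4) now give
\[
 \Psi_{y_I,\tau/4}\preceq4^{-b}\Psi
 +(16n^2/\vartheta)^b\bigl(N(x-\widehat x_I)/\tau\bigr)^b .
\]
Multiply by $V_I^2$, sum, and use \eqref{eq:noise}. Choosing $\kappa$ with
$C_1(16n^2\kappa/\vartheta)^b\le1/4$ proves the second assertion.
Every relation used has budget $O(M/\eta)$.
\end{proof}

\begin{proposition}[Localization]\label{prop:localization}
For $\tau=4^{-q}$ with $q\ge0$ an integer, there are finitely many
polynomials $W_j$ and points $y_j\in Z$ with
\[
 \tfrac12\preceq\sum_jW_j^2\preceq1,\qquad
 \sum_jW_j^2\,\Psi_{y_j,\tau}\preceq n^b .
\]
All degrees and budgets are at most $C\tau^{-1/2}$.
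\end{proposition}

\begin{proof}
Start with $W=1$ and any $y\in Z$. By (R2),
$(a_{u_i}(x)-a_{u_i}(y))^2\preceq1$, so $\Psi_{y,1}\preceq n^b$.
For $k=0,\dots,q-1$, apply Lemma~\ref{lem:step} at each current center with
scale $4^{-k}$ and accuracy
\[
 \eta_k=\tfrac18(3/4)^{q-k}.
\]
Replace each pair $(W,y)$ by the pairs $(WV_I,y_I)$. By (R1), the bounds
$\sum W^2\preceq1$ and $\sum W^2\Psi\preceq n^b$ persist. The final lower
bound for $\sum W^2$ is $\prod_k(1-\eta_k)\ge1/2$. The degrees and budgets
add to at most
\[
 C\sum_{k<q}2^k/\eta_k=8C\,2^q\sum_{k<q}(2/3)^{q-k}=O(2^q).\qedhere
\]
\end{proof}

\section{From robust descriptions to Putinar certificates}\label{sec:upper}

We use localization to reduce a certified margin $t$ by a fixed proportion,
at an additive cost $O(t^{-1/2})$ in the degree.

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(a)]
After a dilation, assume that $K$ has diameter at most $1/3$. Let
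$\mathcal F$ be the compact set of polynomials of degree at most $D$ with
$0\le f\le1/3$ on $K$. It contains every $\ell_u$ and is invariant under
$f\mapsto1/3-f$. For $0<t\le1/3$, call $(d,t)$ \emph{admissible} if
$f+t\in\M_d$ for all $f\in\mathcal F$. By \eqref{eq:known}, some pair
$(d_0,1/3)$ is admissible. We will find $\eta\in(0,1)$ and $A$ such that
\begin{equation}\label{eq:bootstrap}
 (d,t)\text{ admissible}\quad\Longrightarrow\quad
 \bigl(d+\lceil At^{-1/2}\rceil,\ (1-\eta)t\bigr)\text{ admissible}.
\end{equation}
Iteration then gives admissible pairs $(O(t^{-1/2}),t)$ for all $t\le1/3$.
If $\delta\le f\le1$ on $K$, then $(f-\delta)/3\in\mathcal F$, and the
theorem follows with $t=\delta/3$.

Fix a power of two $b\ge\max\{2,D,\deg g_1,\dots,\deg g_m\}$. Below, $c,C$
are independent of $d,t,\eta$. We take $\eta$ small and then $A$ large in
terms of $\eta$. Every multiplier and budget used is
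$O((\eta t)^{-1/2})$, so this choice justifies all evaluations of states.

Suppose \eqref{eq:bootstrap} fails for $f\in\mathcal F$, and put $a=f+t$.
Both $a$ and $1-a$ belong to $\M_d$. There is a state $L$ of degree
$d+\lceil At^{-1/2}\rceil$ with $0\le L(a)<\eta t$.

\medskip\noindent\emph{Concentrating the objective.}
Choose an odd integer $k\in[t^{-1/2},3t^{-1/2}]$, and define a polynomial
$F$ by
\[
 F(\sin^2\phi)=\frac{\sin k\phi}{k\sin\phi}
 =\frac1k\sum_{|j|\le(k-1)/2}\cos2j\phi .
\]
On $[0,1]$ we have $sF(s)^2\le t$ and $F(s)\ge1-k^2s/2$. The latter implies
$F(s)^2\ge2F(s)-1\ge1-9s/t$. By \eqref{eq:lukacs},
\[
 L(F(a)^2)\ge1-9\eta\ge\tfrac12,\qquad
 L(F(a)^2a^2)\le tL(a)\le\eta t^2 .
\]
The reweighting $L_1$ of $L$ by $F(a)^2$ therefore has
$L_1(a^2)\le2\eta t^2$.

\medskip\noindent\emph{Concentrating the position.}
Let $Z=\{x:\dist(x,K)\le t\}$. Its supporting functions
$a_u=\ell_u+t$ belong to $\M_d$. Every affine function nonnegative on $Z$ is
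a nonnegative combination of $1$ and some $a_u$. Thus a relation with budget
$k'$ is a membership in $\M_{d+k'}$.

Apply Proposition~\ref{prop:localization} with $\eta t/4<\tau\le\eta t$,
and put $U_j=N_{y_j,\tau}(x-y_j)/t$. We obtain
\[
 \sum_jL_1(W_j^2)\ge\tfrac12,\qquad
 \sum_jL_1\bigl(W_j^2(a^2/t^2+U_j^b)\bigr)\le2\eta+(n\eta)^b .
\]
All summands are nonnegative. For some $j$, reweighting by $W_j^2$ gives a
state $L_2$ such that, with $y=y_j$ and $U=U_j$,
\begin{equation}\label{eq:concentrated}
 L_2(a^2)\le C\eta t^2,\qquad L_2(U^b)\le C\eta .
\end{equation}

Choose linear coordinates $x=y+T\xi$ in which $U=|\xi|^2$. By
\eqref{eq:spanner},
\begin{equation}\label{eq:T}
 \ip u{T\xi}^2\le nt\,(\ell_u(y)+2t)\,|\xi|^2\qquad(|u|=1).
\end{equation}
In particular, $\|T\|\le C\sqrt t$. Put $\omega=\eta^{1/(2b)}$. For
$1\le r\le b$ and $s\ge0$, we have $s^r\le\omega^2+\omega^{2-2b}s^b$.
Hence $L_2(U^r)\le C\omega^2$. Since $U^{|\alpha|}-\xi^{2\alpha}$ is SOS,
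Cauchy--Schwarz gives
\begin{equation}\label{eq:moments}
 |L_2(\xi^\alpha)|\le C\omega\qquad(1\le|\alpha|\le b).
\end{equation}

\medskip\noindent\emph{Locating the center.}
Let $\bar x=L_2(x)$. In the expansion of $f(y+T\xi)$, the terms of order at
least two have coefficients $O(t)$. Equations \eqref{eq:concentrated} and
\eqref{eq:moments} imply, for small $\eta$,
\[
 f(\bar x)\le L_2(f)+C\omega t\le-t+C\omega t\le-t/2 .
\]
The family $\mathcal F$ is uniformly Lipschitz on bounded sets. Therefore
$\dist(\bar x,K)\ge c_1t$ for a constant $c_1>0$, and
$\ell_u(\bar x)\le-c_1t$ for some $u$. By \eqref{eq:T},
\[
 \ell_u(y)\le-c_1t+C\omega\sqrt{t(\ell_u(y)+2t)}
 \le-c_1t+C\omega(\ell_u(y)+3t).
\]
For small $\eta$ this gives $\ell_u(y)\le-c_1t/2$. Since $y\in Z$, the
distance $t'=\dist(y,K)$ lies in $[c_1t/2,t]$.

\medskip\noindent\emph{Excluding the center.}
For every $u$ we have $\ell_u(y)+2t'\ge t'$, and so
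\[
 t(\ell_u(y)+2t)\le Ct'(\ell_u(y)+2t').
\]
Thus \eqref{eq:T} shows that $T\xi\in E(y)$ whenever $|\xi|\le c$. By
robustness, some generator has $g_i(y)<0$ and
$|g_i(y+T\xi)|\le C|g_i(y)|$ on this ball. Equivalence of norms bounds the
coefficients of $g_i(y+T\xi)$ by $C|g_i(y)|$. Now \eqref{eq:moments} gives
\[
 L_2(g_i)\le g_i(y)(1-C\omega)<0
\]
for small $\eta$. This contradicts positivity of $L_2$ and proves
\eqref{eq:bootstrap}.
\end{proof}

\section{A lower bound at a weakly excluded point}\label{sec:lower}

Each term of a certificate is bounded on $K$ by the objective. At a point
where the objective is negative, some term must also be negative. If the
violated generator is unusually small there, its cofactor must be large.
The next two lemmas turn this into a degree bound.

\begin{lemma}[Weighted extrapolation]\label{lem:growth}
Let $k\in\{1,2\}$, $A\ge1$, and $0<\tau\le1/(2A)$. Suppose that
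$\deg P\le d$ and $|P(a)|\le\tau^2+|a|^2$ on $[-1,1]^k$. Then
\[
 |P(\zeta)|\le(1+2A)^{2k}\,\tau^2e^{2kAd\tau}
 \qquad(\zeta\in\C^k,\ |\zeta_i|\le A\tau).
\]
\end{lemma}

\begin{proof}
Let $F$ be a univariate trigonometric polynomial of degree at most $d$ with
$|F(\theta)|\le\tau^2+\theta^2$ on $\R$. The function
$e^{id\theta}F(\theta)/(\theta+i\tau)^2$ is bounded and holomorphic in the
upper half-plane. The maximum principle, and the symmetric argument in the
lower half-plane, give
\[
 |F(\theta)|\le(\tau+|\theta|)^2e^{d|\operatorname{Im}\theta|}
 \qquad(\theta\in\C).
\]
Apply this in each variable to $P(\sin\theta_1,\dots,\sin\theta_k)$, whose
modulus on $\R^k$ is at most $\tau^{2-2k}\prod_i(\tau^2+\theta_i^2)$.
Finally write $\zeta_i=\sin\theta_i$ with $|\theta_i|\le2A\tau$.
\end{proof}

\begin{lemma}[Selecting one term]\label{lem:term}
Let $f\in\PP_d$ and $f(p)<0$. There are a polynomial $P$ of degree at most
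$d$, with $0\le P\le f$ on $K$, and a generator with $g_i(p)<0$, such that
\[
 |f(p)|\max_{|z|\le1}|g_i(p+zv)|
 \le C\,|g_i(p)|\max_{|z|\le1}|P(p+zv)|\qquad(v\in\R^n).
\]
Here $z$ is complex and $C$ depends only on $\g$.
\end{lemma}

\begin{proof}
One of the $2^m$ terms $P=g^\alpha\sigma_\alpha$ of the certificate has
$P(p)\le2^{-m}f(p)$. It factors as $P=g_iS$ with $g_i(p)<0$. Restrict to the
line $p+zv$. By \eqref{eq:mahler},
\[
 |S(p)|\max_{|z|\le1}|g_i|
 \le2^{\deg g_i}\mathrm M(S)\mathrm M(g_i)
 \le2^{\deg g_i}\max_{|z|\le1}|P| .
\]
Multiplication by $|g_i(p)|$ gives the result.
\end{proof}

\begin{proposition}[Degree forced by a small ratio]\label{prop:lower}
For each description of a convex body, there are $c,C,t_0>0$ such that
\[
 d_\PP(\ell_u+t/2)\ge c\,t^{-1/2}\bigl(\log(1/\rho(p))-C\bigr)
\]
whenever $0<t=\dist(p,K)\le t_0$ and $\ell_u(p)=-t$.
\end{proposition}

\begin{proof}
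Let $K$ contain the ball with center $x_0$ and radius $r$. Choose
$\kappa\in(0,1)$ and $t_0\le\kappa^2/16$ with
$(2/r)(2\kappa^2+t_0)\le1/2$. For $v\in E(p)$ and $a=(a_1,a_2)$, define
\[
 s(a)=\frac2r\bigl(\kappa^2(a_1^2+a_2^2)+t\bigr),\qquad
 \Phi(a)=p+\kappa a_1t^{-1/2}v+s(a)(x_0-p).
\]
We claim that $\Phi([-1,1]^2)\subseteq K$. For a unit vector $w$,
\eqref{eq:E} gives
\[
 |\kappa a_1t^{-1/2}\ip wv|
 \le\tfrac12(\ell_w(p)+2t)+\tfrac12\kappa^2a_1^2 .
\]
Using $0\le s\le1/2$, $\ell_w(p)\ge-t$, and $\ell_w(x_0)\ge r$, we get
\[
 \ell_w(\Phi(a))
 \ge(\tfrac12-s)\ell_w(p)-t-\tfrac12\kappa^2a_1^2+sr\ge0 .
\]
This proves the claim. Put $f=\ell_u+t/2$. Since $|\ip uv|\le t$, we also
have $f(\Phi(a))\le C(t+|a|^2)$ on $[-1,1]^2$.

Suppose $f\in\PP_d$, and take $P,g_i$ from Lemma~\ref{lem:term}. Choose
$v\in E(p)$ maximizing $|g_i(p+v)|$. For $|z|\le1$, we have $p+zv=\Phi(a)$
with
\[
 a_1=z\sqrt t/\kappa,\qquad a_2^2=-t/\kappa^2-a_1^2,
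 \qquad |a_1|,|a_2|\le2\sqrt t/\kappa .
\]
Lemma~\ref{lem:growth}, applied to a fixed multiple of $P\circ\Phi$, gives
$|P(p+zv)|\le Cte^{Cd\sqrt t}$. Lemma~\ref{lem:term} now yields
\[
 t/2\le C\rho(p)\,t\,e^{Cd\sqrt t}.
\]
Taking logarithms finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(b)]
The function $t\mapsto\inf\{\rho(p):\dist(p,K)=t\}$ is semialgebraic. If
$\g$ is not robust, its lower limit at zero is zero. It is therefore
$O(t^\beta)$ for some $\beta>0$. For every small $t$,
Proposition~\ref{prop:lower} supplies an affine objective $\ell_u+t/2$ that
requires degree at least $ct^{-1/2}\log(1/t)$. Division by a fixed constant
normalizes these objectives. The matching upper bound is \eqref{eq:known}.
\end{proof}

\section{Fixed sets attaining the logarithm}\label{sec:examples}

We now prove Theorem~\ref{thm:main}. Its upper bounds follow from
\eqref{eq:known}. The lower bounds require a restriction that every
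possible generator must satisfy.

\subsection{A perturbed ball}
The \emph{initial form} of $g$ at $y$ is the nonzero homogeneous part of
lowest degree of $v\mapsto g(y+v)$.

\begin{lemma}[An obstruction from initial forms]\label{lem:initial}
Let $K$ be a convex body that contains a ball tangent to $\partial K$ at
$y$, and let $u_0$ be the outer unit normal there. Suppose that no generator
vanishing at $y$ has an initial form $\beta\ip{u_0}v^k$. Then
$d_\PP(\ell_{u_0}+\delta)=\Omega(\delta^{-1/2}\log(1/\delta))$.
\end{lemma}

\begin{proof}
Let $r$ be the radius of the ball, and put $p=y+tu_0$. Then $\dist(p,K)=t$
and
\[
 \ell_u(p)\ge r(1-\ip u{u_0})-t=\tfrac r2|u-u_0|^2-t .
\]
Consequently $E(p)$ contains every $\xi\perp u_0$ with $|\xi|^2\le rt/2$.
It also contains $\pm tu_0$. By convexity, $p+E(p)$ contains
\[
 \{y+wu_0+\xi:\ t/2\le w\le3t/2,\ \xi\perp u_0,\ |\xi|\le c\sqrt t\}.
\]

A generator positive at $y$ is positive at $p$ for small $t$. Suppose
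instead that $g$ vanishes to order $k\ge1$. Its initial form contains a
monomial $w^j\xi^\alpha$ with $j+|\alpha|=k$ and $|\alpha|\ge1$. Rescale $w$
by $t$ and $\xi$ by $\sqrt t$. Equivalence of norms gives
\[
 \max_{p+E(p)}|g|\ge ct^{j+|\alpha|/2}\ge ct^{k-1/2},
 \qquad\text{while}\qquad |g(p)|\le Ct^k .
\]
Thus $\rho(p)\le C\sqrt t$. Apply Proposition~\ref{prop:lower} with
$t=2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Taking real cube roots, we have $K_\lambda=\{\varphi\ge0\}$ for
\[
 \varphi(x)=1-|x|^2-\lambda x_1(2+x_2)^{1/3}.
\]
If $|x|\ge3/2$ and $\lambda\le1/4$, then
$\varphi(x)\le1-|x|^2+2\lambda|x|^2<0$. On $|x|\le3/2$, the function
$\varphi$ is analytic, and its Hessian is negative definite for small
$\lambda$. Since $\varphi(0)=1$, the geometric assertions follow. In
particular, there is an inner tangent ball at each boundary point.

At $y=(0,\cos\theta,\sin\theta,0,\dots,0)$, an outer normal is
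\[
 \nu(y)=2y+\lambda(2+y_2)^{1/3}e_1,\qquad\ip{\nu(y)}y=2 .
\]
Thus $f_y$ is a positive multiple of the supporting function at $y$.
Fix a generator $g$ and $1\le k\le\deg g$. By Lemma~\ref{lem:initial}, it is
enough to show that only finitely many of these points $y$ give an initial
form $\beta\ip{\nu(y)}v^k$.

Regard $\nabla^kg(y)$ as a symmetric $k$-linear form, and put
\[
 A(y)=\nabla^kg(y)[e_1,y,\dots,y],\qquad B(y)=\nabla^kg(y)[y,\dots,y].
\]
These are Laurent polynomials in $z=e^{i\theta}$. At a point with the stated
initial form, $B\ne0$ and $2A=\lambda(2+y_2)^{1/3}B$. Hence
\begin{equation}\label{eq:cube}
 8A^3=\lambda^3\Bigl(2+\frac{z+z^{-1}}2\Bigr)B^3 .
\end{equation}
Infinitely many such points would make \eqref{eq:cube} an identity with
$B\not\equiv0$. Then $2+(z+z^{-1})/2$ would be a cube in $\C(z)$. This is
impossible, because it has a simple pole at zero.
\end{proof}

\begin{remark}[One objective for all algebraic descriptions]
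Exceptional points cannot be avoided, since any $f_y$ may be adjoined as a
generator. Suppose, however, that $\lambda$ and the coefficients of $\g$ are
algebraic. Then \eqref{eq:cube} shows that each exceptional $e^{i\theta}$ is
algebraic. Since $e^i$ is transcendental, the single objective with
$\theta=1$ needs the logarithm in every such description.
\end{remark}

\subsection{A planar set}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Within the unit disk, $K_\star$ contains the double sector $|y|\ge|x|$ and
the negative $x$-axis. It is contained in $\{x\le|y|\}$. For small $\tau>0$,
put
\[
 p=(\tau,0),\qquad f=(x-\tau)^2+y^2-\tau^2/4 .
\]
Then $\tau^2/4\le f\le2$ on $K_\star$, and $f(p)=-\tau^2/4$.

Let $g$ be any generator, and let $\bar g$ be its initial form at the
origin, of degree $k$. This form is nonnegative on the double sector, which
is symmetric and has interior. Hence $k$ is even. The negative $x$-axis now
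gives $\bar g(1,0)=\bar g(-1,0)\ge0$. Since $\bar g(1,z)\not\equiv0$,
\begin{equation}\label{eq:parity}
 -g(p)\le C\tau^{k+1},\qquad
 \max_{|z|\le1}|g(\tau,z\tau)|\ge c\tau^k .
\end{equation}

Suppose $f\in\PP_d$, take $P$ from Lemma~\ref{lem:term}, and write
$P(\tau,y)=P_0(y^2)+yP_1(y^2)$. If $y^2=\tau^2+a^2/4$ with $a\in[-1,1]$,
both points $(\tau,\pm y)$ lie in $K_\star$, and $0\le P\le y^2$ there.
Therefore
\[
 |P_0(\tau^2+a^2/4)|\le\tau^2+a^2,\qquad
 \tau|P_1(\tau^2+a^2/4)|\le\tau^2+a^2 .
\]
Every complex $y$ with $|y|\le\tau$ corresponds to some $|a|\le3\tau$.
By Lemma~\ref{lem:growth}, $|P(\tau,y)|\le C\tau^2e^{Cd\tau}$ on this disk.
Lemma~\ref{lem:term} with $v=(0,\tau)$ and \eqref{eq:parity} give
\[
 \tau^2/4\le C\tau^3e^{Cd\tau}.
\]
Thus $d\ge c\tau^{-1}\log(1/\tau)$. The normalized objective $f/2$ has
margin at least $\delta=\tau^2/8$.
\end{proof}

\section{Consequences for descriptions and SOS optimization}
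\label{sec:consequences}

\subsection{Two classes with robust descriptions}
A convex body is \emph{rigidly convex} if, after a translation, it is the
section $x_0=1$ of the closed hyperbolicity cone of a form $H(x_0,x)$
hyperbolic in the direction $e=(1,0)$. Compact spectrahedra with interior
are examples.

\begin{corollary}\label{cor:positive}
In each of the following cases, the convex body $K$ has a description with
$\Delta_\M(D,\delta)=O(\delta^{-1/2})$ for every fixed $D$.
\begin{enumerate}
\item[(a)] $K$ is rigidly convex.
\item[(b)] $K$ is basic closed with real-analytic boundary, and some
polynomial $h\ge0$ on $K$ vanishes on $\partial K$ and has only finitely many
critical points there. Such an $h$ always exists when $n=2$.
\end{enumerate}
In particular, dimension three is the least possible in
Theorem~\ref{thm:main}(a).
\end{corollary}

\begin{proof}
It suffices to find a robust description, since adjoining a ball constraint
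makes the module Archimedean.

(a) Normalize $H(e)=1$ and write
\[
 H(1+z,x)=\prod_{i=1}^k(z+\mu_i(x))=z^k+\sum_{j=1}^kg_j(x)z^{k-j},
 \qquad\mu_1\le\dots\le\mu_k .
\]
The $g_j$ describe $K=\{\mu_1\ge0\}$~\cite{Ren}. Let $0<t=\dist(p,K)\le1$
and $s=-\mu_1(p)$. Since $1-\mu_1$ is the gauge of $K$, we have $s\asymp t$.

For $v\in E(p)$ we have $|\ip uv|\le\ell_u(p)+2t$, and so
\[
 -2t\le\ell_u(p+v)\le2\ell_u(p)+2t\qquad(|u|=1).
\]
Thus $(1,p+v)$ lies between $-Ct\,e$ and $2(1,p)+Ct\,e$ in the order of the
hyperbolicity cone. Hyperbolic eigenvalues are monotone in this
order~\cite{Gar}. It follows that $|\mu_i(p+v)|\le C(s+|\mu_i(p)|)$. With
$\Pi=\prod_i(s+|\mu_i(p)|)$, we obtain
\[
 s^{k-j}|g_j(p+v)|\le C\Pi\qquad(1\le j\le k).
\]
The polynomial $\prod_i(sz+\mu_i(p))$ vanishes at $z=1$ and has Mahler
measure at least $2^{-k}\Pi$. Its coefficients therefore sum to zero, while
their absolute values sum to at least $2^{-k}\Pi$. Its leading coefficient
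is positive. Hence $-s^{k-j}g_j(p)\ge c\Pi$ for some $j\ge1$, which proves
robustness.

(b) Adjoin $h$ to any description. Near $o\in\partial K$, write
$K=\{\varphi\ge0\}$ with $\varphi$ analytic and $\nabla\varphi\ne0$, and
factor $h=\varphi w$ with $w$ analytic. Let $p\notin K$ be near $o$, let $y$
be its nearest point in $K$, and put $t=|p-y|$. Vectors in $E(p)$ have
normal component at most $t$ and length $O(\sqrt t)$. Taylor expansion at
$y$ gives
\begin{equation}\label{eq:phi}
 -\varphi(p)\ge ct,\qquad|\varphi|\le Ct\ \text{ on }p+E(p).
\end{equation}
If $\nabla h(o)\ne0$, then $w(o)>0$, and $h$ bounds $\rho$ below near $o$.

At a critical point $o$, the \L ojasiewicz inequality gives
$w(y)\ge cr^\beta$, where $r=|y-o|$. Fix an integer $M>\max\{\beta,1\}$.
Let $\varphi_M$ be the Taylor polynomial of $\varphi$ at $o$ of degree
$2M-1$. For large $\Lambda$, the polynomial
$g_o=\varphi_M+\Lambda|x-o|^{2M}$ is nonnegative on $K$; adjoin it.
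On $p+E(p)$,
\[
 |g_o-\varphi|\le C(r^{2M}+t^M),\qquad|w-w(y)|\le C\sqrt t .
\]
Fix a large constant $A$ and take $p$ sufficiently close to $o$. If
$t\ge Ar^{2M}$, then $g_o$ satisfies \eqref{eq:phi} with new constants.
If $t<Ar^{2M}$, then $|w-w(y)|\le w(y)/2$, and $h/w(y)$ does. Compactness of
$\partial K$ proves robustness.

For $n=2$, the boundary is a connected analytic curve. It lies in the zero
set of one irreducible polynomial $h$, and that curve has finitely many
singular points. Some generator changes sign across a generic boundary
point, so it contains $h$ to an odd power. If $h$ took both signs inside
$K$, it would vanish along an interior arc. That generator would then change
sign across a generic point of the arc, which is impossible. Hence $h$ or
$-h$ is nonnegative on $K$.
\end{proof}

\subsection{Relaxation error and an auxiliary variable}
Inverting Theorem~\ref{thm:main}(a) gives
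\[
 \inf\{\varepsilon>0:f_y+\varepsilon\in\PP_d\}
 =\Theta\!\left(\frac{(\log d)^2}{d^2}\right)
\]
for every description of $K_\lambda$ and all but finitely many $y$. The
error of the Putinar hierarchy is at least as large. On the unit ball,
by contrast, linear objectives are solved exactly in degree two.

One extra variable changes the rate. The system
\[
 w^3=2+x_2,\qquad1-|x|^2-\lambda x_1w\ge0,
\]
with an inactive ball constraint, projects onto $K_\lambda$ and has linearly
independent active gradients. For such systems,
\cite[Theorem~2.19]{BGH} announces error $O(d^{-4})$ for each fixed
objective. No finite set of additional inequalities in the original
variables achieves this.

\section{Related work}\label{sec:related}

\paragraph{Bounds for a prescribed description.}
Effective forms of Putinar's theorem~\cite{Put} with exponents governed by
\L ojasiewicz inequalities are surveyed and improved in~\cite{HKVZ}.
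The universal bounds \eqref{eq:known} are due to Zhao and Gan~\cite{ZG}.
The same sharp orders for a fixed objective appear in the
announcement~\cite{BGH}, which is accompanied by Lean formalizations. That
work also states error $O(d^{-2})$ for \L ojasiewicz exponent one. Henrion
and Safey El Din~\cite{HS} obtain this rate for arbitrary univariate
generators. Consistently with their result, every description of an interval
is robust.

\paragraph{Lower bounds.}
Bounding a certificate on $K$ and extrapolating to an infeasible point is
Stengle's method~\cite{Ste}, developed further in~\cite{BS,ZG}.
Proposition~\ref{prop:lower} extends the mechanism of
\cite[Proposition~9.4]{ZG} to arbitrary convex bodies and generators.
Transversally to its equator, the sextic defining $K_\lambda$ has one real
and two complex branches, like the generator $x_2(x_1^2+x_2^2)$ of
\cite[Example~2.7]{BGH}. In our example the three branches are conjugate over
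the function field of the equator, so no polynomial can discard the complex
pair. This use of a cube root is modeled on the surface $x^3=(1+z^2)y^3$ in
Koll\'ar and Nowak's study of continuous rational functions~\cite{KN}.

\paragraph{Obstructions independent of the description.}
Scheiderer~\cite{Schei} proved that degree bounds depending only on the
objective degree fail on compact sets of dimension at least two. Nonexposed
faces~\cite{NPS} and certain singular points~\cite{GN} prevent exactness of
SOS relaxations of convex hulls. Those results are qualitative. We know of
no earlier logarithmic lower bound valid for all descriptions of a set.

\paragraph{Localization.}
The sets $E(p)$ are modeled on balls in Dubiner's metric~\cite{Dub}. Dai and
Prymak~\cite{DP} construct polynomials localized in that metric on general
convex bodies. Here the localization inequalities must have
quadratic-module certificates, which Section~\ref{sec:localization}
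supplies. The maximal-determinant choice there is the classical Auerbach
construction. Concentrating a state by SOS reweighting is a technique of
Barak, Kothari, and Steurer~\cite{BKS}.

\section{Discussion}
The two logarithms in \eqref{eq:known} have different status. Redundant
inequalities always remove the second, while the set itself can force the
first. Smoothness and positive curvature do not prevent this, because the
obstruction lies in the complex branches of the algebraic boundary.

Theorem~\ref{thm:criterion} decides whether a given description of a convex
body has a logarithm. For a nonrobust description it determines the order
for the preordering, but places the order for the module only between one
and two logarithms. We have not characterized the convex bodies that admit
some robust description, and we give no criterion for nonconvex sets. Our
lower bounds concern scalar generators; polynomial matrix inequalities are
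not treated.

\end{document}
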